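\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Eloc}{\mathcal{E}^{\mathrm{loc}}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mypar}[1]{\smallskip\noindent\emph{#1}}

\title{Instance-Optimal Differentially Private Estimation\\ at a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

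\begin{document}
\maketitle

\begin{abstract}
For $n$ independent records from a regular one-parameter exponential family, $\eps$-differential privacy is free exactly when $\eps\gtrsim n^{-1/2}$. We ask whether this threshold survives when the whole dataset is one draw from an exponential family with a phase transition. For the planar Ising model, we determine the private local minimax rate up to constants, on both sides of the transition and at every privacy level, and we give one estimator that attains it everywhere. At the critical temperature, privacy is free for $\eps=n^{-\gamma}$ whenever $\gamma<15/16$, and beyond that the rate is $(n\eps)^{-8}$. Private functions of the sufficient statistic can miss these rates by polynomial factors.
\end{abstract}

\section{Introduction}

A worst-case analysis of a differentially private estimator \citep{DMNS} measures the cost of privacy on the hardest distribution in a model. A \emph{local minimax} analysis measures it at each distribution separately. The benchmark at $P$ is the largest change in the parameter that no private test can detect, and an estimator is \emph{instance optimal} if it matches this benchmark at every $P$.

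\citet{MSU} carried out this analysis for one-parameter exponential families. Under regularity conditions, given $n$ independent records of variance $v$, the local rate for the natural parameter is of order
\begin{equation}\label{eq:iid}
\frac{1}{\sqrt v}\left(\frac1{\sqrt n}+\frac1{n\eps}\right).
\end{equation}
The instance enters only through the prefactor. Some instances are easier than others, but on all of them privacy stops being free at $\eps\asymp n^{-1/2}$.

In spatial and network statistics, the whole dataset is often a \emph{single} draw from a one-parameter exponential family. There is still a real sufficient statistic, and without privacy nothing else matters. But the records are dependent, and near a phase transition the dependence has long range. Does the privacy threshold then depend on the instance? Is instance-optimal estimation still possible, and does the sufficient statistic still suffice?

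We answer these questions for the Ising model on the two-dimensional torus with $n$ sites. Each site is one individual, and the parameter is the inverse temperature $\beta$. We give:
\begin{itemize}
\item The private local estimation rate, up to absolute constants, for all $\eps\in[1/n,1]$ and all $\beta$ in a fixed interval around the critical point $\beta_c$. As $\beta$ approaches $\beta_c$, the privacy threshold falls from $n^{-1/2}$ to about $n^{-15/16}$.
\item A pure differentially private estimator that attains this rate at every $\beta$.
\item A polynomial lower bound for estimators based on the sufficient statistic. At $\beta_c$ with $\eps=n^{-9/10}$, their local rate is at least of order $n^{-1/10}/\log n$. Our estimator has error of order $(n\log n)^{-1/2}$, which is optimal even without privacy.
\end{itemize}

\mypar{The Local Estimation Rate (Section~\ref{sec:lower}).}
Let $\xi$ be the correlation length. Informally, each dyadic length scale $r\le\xi$ contributes about $n$ to the Fisher information. A private algorithm cannot use all these scales equally. The effect at scale $r$ of changing $\beta$ by $h$ can be undone by editing about $nr^{7/8}h$ records. So scale $r$ contributes only $\min\{n,\eps^2n^2r^{7/4}\}$ under privacy, and the total is of order
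\[
n\log\bigl(1+\min\{1,n\eps^2\}\,\xi^{7/4}\bigr).
\]
Theorem~\ref{thm:rate} shows that the local rate is the inverse square root of this quantity, once $\xi$ is capped at $(n\eps)^8$. The lower bound makes the decomposition precise through a martingale that conditions on nested squares around each edge.

\mypar{Uniform Achievability (Sections~\ref{sec:stat} and~\ref{sec:upper}).}
Our estimator sums the spins along segments of length $r$, squares the sums with a clamp, and releases their average with Laplace noise. Near $\beta_c$, a long segment responds more strongly to $\beta$, relative to its sensitivity, than an edge does. An initial estimator finds the correlation length up to a constant, and this determines $r$. The main work is to show that a single scale recovers the information in all larger scales, so that no logarithm is lost.

\subsection{Related Work}

\mypar{Private Local Minimax Estimation.}
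The two-point benchmark goes back to \citet{DL}. We use its private version from \citet{MSU}, and we borrow their design of a crude estimate followed by the inversion of one noisy clamped statistic. Their estimator builds on the optimal tests of \citet{CKMSU}. \citet{ADHLR} give mechanisms that are instance optimal up to logarithms for general problems. These works assume independent records. Bounding private tests by couplings in Hamming distance is the method of \citet{ASZ}.

\mypar{Estimation in Ising Models.}
Non-private estimation from one sample is studied by \citet{Chatterjee}, \citet{BM} and \citet{DDDK}. The closest private result is that of \citet{CCD}, who use the same neighbouring relation as we do. They perturb the pseudo-likelihood equation and, on lattices, obtain error $O_P(n^{-1/2}+(n\eps)^{-1})$ for each fixed $\beta$. Our results show that this is optimal away from $\beta_c$, and improve it polynomially near $\beta_c$. \citet{ZKKW} study many independent configurations, each belonging to one person. \citet{GK} use Ising models to study what differential privacy reveals about correlated records, a question we do not address.

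\mypar{The Near-Critical Ising Model.}
We rely on the near-critical estimates of \citet{DM}, which extend those of \citet{DGP}. We also use a correlation inequality of \citet{CJN} and a differential equation of \citet{JM}. These inputs are stated in Section~\ref{sec:facts} and Appendix~\ref{app:diag}. The logarithm in Lemma~\ref{lem:diag} is known in the scaling limit \citep{WMTB}; we need a bound on the derivative that is uniform on the lattice. Martingale decompositions of Gibbs measures are a standard tool \citep{LY}.

\section{Local Estimation Rates for the Ising Model}

\subsection{The Model and the Benchmark}

Let $L\ge100$ be even, let $\mathbb T=(\mathbb Z/L\mathbb Z)^2$, and let $n=L^2$. The dataset $\sigma\in\{\pm1\}^{\mathbb T}$ is one draw from
\[
P_\beta(\sigma)=e^{\beta H(\sigma)-A(\beta)},\qquad H(\sigma)=\sum_{e}\eta_e,\qquad \eta_{\{x,y\}}=\sigma_x\sigma_y,
\]
where $e$ ranges over the $2n$ nearest-neighbour edges. Thus $\frac{d}{d\beta}\E_\beta f=\Cov_\beta(f,H)$ for every $f$. The parameter lies in $I=[1/10,1]$, which contains $\beta_c=\frac12\log(1+\sqrt2)\approx0.44$.

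Two datasets are neighbours if they differ at one site. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(\sigma)\in B]\le e^\eps\Pr[\mathcal A(\sigma')\in B]+\delta$ for all neighbours $\sigma,\sigma'$ and all events $B$. It is $\eps$-DP if $\delta=0$. The \emph{sensitivity} of a function is its largest change between neighbours. Throughout, $1/n\le\eps\le1$.

Let $\R(\beta,\hat\beta)$ be the smallest $h$ with $\Pr_\beta[|\hat\beta-\beta|\le h]\ge3/4$. Following \citet{MSU}, the \emph{optimal local estimation rate} of a class $\mathcal F$ of estimators is
\[
\Eloc(\beta,\mathcal F)=\sup_{b\in I}\ \inf_{\hat\beta\in\mathcal F}\ \max\{\R(\beta,\hat\beta),\R(b,\hat\beta)\}.
\]
We write $\mathcal F_{\eps,\delta}$ for the class of $(\eps,\delta)$-DP estimators. The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, are absolute and may change from line to line.

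\subsection{The Optimal Rate and Uniform Achievability}

Put $t=|\beta-\beta_c|<1$ and define three lengths, each at least $1$:
\[
\xi=\min\{L,1/t\},\qquad \xi_\eps=\min\{\xi,(n\eps)^8\},\qquad s=\max\{1,(n\eps^2)^{-4/7}\}.
\]
Here $\xi$ is the correlation length, and $s$ is the smallest scale at which privacy is free. Let
\[
\rho(\beta)=\Bigl[n\log\bigl(1+(\xi_\eps/s)^{7/4}\bigr)\Bigr]^{-1/2}.
\]

\begin{theorem}[The Optimal Local Estimation Rate]\label{thm:rate}
For all $\beta\in I$ and $0\le\delta\le\eps$, we have $\Eloc(\beta,\mathcal F_{\eps,\delta})\asymp\rho(\beta)$. For the class of all estimators, the local rate is of order $(n\log(2+\xi))^{-1/2}$.
\end{theorem}

\begin{theorem}[Uniform Achievability]\label{thm:upper}
There is an $\eps$-DP estimator $\hat\beta$ such that $\R(\beta,\hat\beta)\lesssim\rho(\beta)$ for all $\beta\in I$.
\end{theorem}

\begin{theorem}[Functions of the Sufficient Statistic]\label{thm:suff}
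Let $\delta\le\eps$, and let $\mathcal F^H_{\eps,\delta}$ be the class of $(\eps,\delta)$-DP estimators whose output distribution depends on $\sigma$ only through $H(\sigma)$. For all $\beta\in I$,
\[
\Eloc(\beta,\mathcal F^H_{\eps,\delta})\gtrsim\frac1{n\eps\log(2+\xi)}.
\]
\end{theorem}

Note that $n\eps s^{7/8}\ge L$, with equality when $s>1$. This splits the rate into a low privacy regime and a high privacy regime:
\begin{equation}\label{eq:regimes}
\rho\asymp\frac{1}{L\sqrt{\log(2+\xi_\eps/s)}}\quad\text{if }s\le\xi_\eps,
\qquad\qquad
\rho\asymp\frac{\xi_\eps^{-7/8}}{n\eps}\ge\frac1L\quad\text{if }s>\xi_\eps.
\end{equation}
In both regimes $\rho\lesssim1/\xi_\eps$. If $\xi_\eps<\xi$, then $\xi_\eps=(n\eps)^8<L<s$, and so $\rho\asymp1/\xi_\eps$.

\begin{example}[High privacy]
If $\eps\le n^{-15/16}$, then $\rho\asymp t^{7/8}/(n\eps)+(n\eps)^{-8}$. The rate varies polynomially across instances, although the non-private rate varies only by a factor of $\sqrt{\log n}$. When $t\asymp1$, we recover the rate \eqref{eq:iid} for every $\eps$.
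\end{example}

\begin{example}[The critical point]
Let $\beta=\beta_c$ and $\eps=n^{-\gamma}$ for a fixed $\gamma\in[0,1]$. If $\gamma<15/16$, the rate is $(n\log n)^{-1/2}$ up to a constant depending on $\gamma$. If $\gamma\ge15/16$, it is of order $(n\eps)^{-8}$.
\end{example}

\subsection{Basic Facts about the Ising Model}\label{sec:facts}

Distances $|x|$ are in the $\ell_\infty$ norm. Let $\Lambda_r(x)$ be the box of radius $r$ around $x$, let $\Lambda_r=\Lambda_r(0)$, and let $\partial\Lambda_r=\{x:|x|=r\}$. We write $\av{\cdot}^\zeta_r$ for the model on $\Lambda_r$ with the spins on $\partial\Lambda_r$ fixed to $\zeta$, and $\av{\cdot}^0_r$ for the model with free boundary. Set
\[
a(r)=\av{\sigma_0}^+_r,\qquad D_N(\beta)=\lim_{r\to\infty}\av{\sigma_0\sigma_{(N,N)}}^+_r .
\]

In the Edwards--Sokal coupling, $\sigma$ is obtained by drawing an edge set $\omega$ from the random-cluster measure with $q=2$ and $p=1-e^{-2\beta}$, and giving each cluster an independent uniform sign. We write $\phi^0_r$ and $\phi^1_r$ for the free and wired random-cluster measures on $\Lambda_r$, and $\phi$ for the measure on $\mathbb Z^2$. We freely use the Markov property, the FKG inequality, and monotonicity in $p$ and in boundary conditions \citep{Grimmett}.

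\begin{fact}[Near-Critical Estimates]\label{fact:nc}
There is a length $\mathcal L\asymp1/t$, infinite at $\beta_c$, such that for all $\beta\in I$:
\begin{enumerate}
\item[(a)] $a(r)\lesssim(1+r)^{-1/8}+t^{1/8}$. If $N\ge1$ and $Nt\le1$, then $D_N\gtrsim N^{-1/4}$.
\item[(b)] If $rt\le100$, then under any boundary condition on the annulus $\Lambda_{2r}\setminus\Lambda_r$, with probability at least $c$ no open path crosses it.
\item[(c)] Under any boundary condition on $\Lambda_{4r}$, except with probability $Ce^{-ctr}$, there is a circuit in $\Lambda_{2r}$ around $\Lambda_r$ that is dual-open if $\beta<\beta_c$ and open if $\beta>\beta_c$.
\item[(d)] If $4r\le R\le\mathcal L$ and the event $B$ depends only on edges in $\Lambda_r$, then $|\phi^i_R(B)-\phi(B)|\lesssim(r/R)\,\phi(B)$ for $i\in\{0,1\}$.
\item[(e)] If $r<R\le\mathcal L$, the $\phi$-probability that two distinct clusters of the annulus $\Lambda_R\setminus\Lambda_r$ cross it is at most $C(r/R)^{1+c}$.
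\end{enumerate}
\end{fact}

These are the case $q=2$ of results of \citet{DM}, combined with known exponents. The length $\mathcal L$ is their characteristic length. It is of order $1/t$ by their Theorem~1.3 and the exact correlation length \citep{MW}. Part (a) is the critical one-arm estimate \citep{DHN}, extended by their Theorem~1.4 and the usual gluing of arms. Parts (b) and (c) are the crossing and coarse-graining estimates of their Sections~2.2 and~2.4. Their mixing rate satisfies $\Delta_p(r,R)\asymp r/R$, by \citet{HS} and their Theorem~1.6(ii)--(iii). With this value, part (d) is their Theorem~1.6(v). Part (e) is their Theorem~1.6(iv), with the quasi-multiplicativity and stability of the four-arm event.

We will often use the following consequence of the Markov property. If $\Lambda_j(x)$ and $\Lambda_k(y)$ are disjoint, then
\begin{equation}\label{eq:twobox}
\bigl|\E[\sigma_x\sigma_y\mid\text{spins outside both boxes}]\bigr|\le a(j)\,a(k).
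\end{equation}
The same bound holds for the probability, given the edges outside, that $x$ and $y$ are both joined to the boundaries of their boxes.

For a set $S$ of sites, let $M_S=\sum_{x\in S}\sigma_x$.

\begin{fact}[\citealp{CJN}]\label{fact:cjn}
In a ferromagnetic Ising model with no external field, the fourth cumulant $\E M_S^4-3(\E M_S^2)^2$ is nonincreasing in every coupling. In particular, $\E M_S^4\le3(\E M_S^2)^2$.
\end{fact}

\section{A Clamped Test Statistic at Every Scale}\label{sec:stat}

Let $\psi_\tau$ be the function of \citet{Huber}, equal to $m^2$ for $|m|\le\tau$ and to $2\tau|m|-\tau^2$ otherwise. For $2\le r\le L/8$, let $M_{x,r}=\sum_{i=0}^{r-1}\sigma_{x+(i,i)}$ be the sum along a diagonal segment. By \eqref{eq:twobox} and Fact~\ref{fact:nc}(a), there is a constant $C_0$ such that $\E M_{x,r}^2\le C_0r^{7/4}$ whenever $rt\le2$. Put $\tau_r^2=2C_0r^{7/4}$ and
\[
F_r(\sigma)=\frac1{n\,r^{7/4}}\sum_{x\in\mathbb T}\psi_{\tau_r}(M_{x,r}),\qquad\mu_r(\beta)=\E_\beta F_r .
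\]
Each site lies in $r$ segments, and flipping it changes each of their terms by at most $4\tau_r$. So $F_r$ has sensitivity at most
\[
\Gamma_r=4\tau_rr^{-3/4}/n\asymp r^{1/8}/n .
\]

\subsection{The Effect of Clamping}

\begin{lemma}\label{lem:convex}
Let $g=\Psi(M_S)$ with $\Psi$ even and convex. Then $\E_\beta g$ is nondecreasing in $\beta$. If $S\subset\Lambda_\ell$ and $\ell\le L/3$, then $\av g^0_\ell\le\E_\beta g\le\av g^+_\ell$, and $\av g^\zeta_\ell\le\av g^+_\ell$ for every $\zeta$.
\end{lemma}

\begin{proof}
Given $\omega$, the sum $M_S$ has one independent term $\pm|K\cap S|$ for each cluster $K$. Merging two clusters replaces $\pm i\pm j$ by $\pm(i+j)$. This cannot decrease the mean of a convex function, since $\pm i\pm j$ is a mixture of $\pm(i+j)$ and $\pm|i-j|$. So $\E[g\mid\omega]$ increases when edges are opened or boundary sites are wired. Because $\Psi$ is even, fixing the sign of the wired cluster has no effect. All claims but the last now follow from monotonicity in $p$ and in boundary conditions.

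Under $\zeta$, the edge set has law $\phi^1_\ell$ conditioned on the decreasing event that no open path joins opposite boundary spins. The boundary clusters add to $M_S$ a fixed amount, which in absolute value is at most the amount they add under $+$. By evenness and convexity, the mean of $g$ given $\omega$ is then at most its value under $+$. The latter is increasing in $\omega$, so FKG gives the last claim.
\end{proof}

The next lemma shows that clamping at a constant number of standard deviations keeps half the signal.

\begin{lemma}\label{lem:clamp}
Let $V(\beta)=\E_\beta M_S^2$. If $\tau^2\ge2V(\beta)$, then $\frac d{d\beta}\E_\beta\psi_\tau(M_S)\ge\frac12V'(\beta)$.
\end{lemma}

\begin{proof}
The function $\psi_\tau(m)-m^2+m^4/(6\tau^2)$ is even and $C^1$, and its second derivative is $2m^2/\tau^2-2\cdot\mathbf 1_{|m|>\tau}\ge0$. By Lemma~\ref{lem:convex} its mean is nondecreasing, and so is $V$. Fact~\ref{fact:cjn} gives $\frac d{d\beta}\E M_S^4\le6VV'$. Hence $\frac d{d\beta}\E\psi_\tau(M_S)\ge V'(1-V/\tau^2)$.
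\end{proof}

\subsection{The Variance of the Statistic}

The two lemmas below are proved in Appendix~\ref{app:mix}.

\begin{lemma}\label{lem:influence}
Let $|y|=N\ge1$ with $Nt\le2$. For all $\ell\ge2N$,
\[
\Delta_y(\ell):=\av{\sigma_0\sigma_y}^+_\ell-\av{\sigma_0\sigma_y}^0_\ell\lesssim N^{3/4}\ell^{-1}e^{-ct\ell}.
\]
\end{lemma}

For $rt\le2$, a \emph{probe of scale $r$ centred at $x$} is either $r^{1/4}\sigma_x\sigma_{x+y}$ with $|y|=r$, or $r^{-7/4}\psi_{\tau_r}(M_{x,r})$. In particular, $\eta_e$ is a probe of scale $1$, which we centre at the lower or left endpoint of $e$. For a probe $g$ centred at $x$, write
\[
g^{(\ell)}=\E[g\mid\text{spins on }\partial\Lambda_\ell(x)]-\E g .
\]

\begin{lemma}\label{lem:probe}
Let $g$ be a probe of scale $r$, and let $\ell\le L/3$.
\begin{enumerate}
\item[(a)] If $\ell\ge4r$, then $\E|g^{(\ell)}|\lesssim(r/\ell)e^{-ct\ell}$.
\item[(b)] If $\ell\ge32r$, then $\|g^{(\ell)}\|_\infty\lesssim r/\ell+rt$.
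\item[(c)] If $\tilde g$ is a probe of scale $\tilde r\le r$ and the centres are at distance $d\ge100r$, then $|\Cov(g,\tilde g)|\lesssim r\tilde r\,d^{-2}e^{-ctd}$.
\end{enumerate}
\end{lemma}

Let $H^{(\ell)}=\sum_e\eta_e^{(\ell)}$. This is the part of the sufficient statistic at scales above $\ell$.

\begin{corollary}\label{cor:var}
We have $\Var H\lesssim n\log(2+\xi)$. Moreover,
\[
\Var F_r\lesssim\frac{r^2}n\log\Bigl(2+\frac\xi r\Bigr)\ \text{ if }rt\le2,
\qquad
\Var H^{(\ell)}\lesssim n\log\Bigl(2+\frac\xi\ell\Bigr)\ \text{ if }32\le\ell\le\xi/3.
\]
\end{corollary}

\begin{proof}
$F_r$ is an average of $n$ probes, each with second moment $O(1)$ by Fact~\ref{fact:cjn}. Fix one of them. Its covariances with the probes within distance $100r$ sum to $O(r^2)$. By Lemma~\ref{lem:probe}(c), the others sum to at most
\[
Cr^2\sum_{d=r}^Ld^{-1}e^{-ctd}\lesssim r^2\log(2+\xi/r).
\]
The same calculation with $r=1$ bounds $\Var H$.

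For $H^{(\ell)}$, each pair of edges within distance $4\ell$ contributes $O(\ell^{-2})$ by Lemma~\ref{lem:probe}(b). For more distant pairs, the Markov property gives $\Cov(\eta_e^{(\ell)},\eta_{e'}^{(\ell)})=\Cov(\eta_e,\eta_{e'})$, and we sum as before.
\end{proof}

\subsection{The Mean of the Statistic}

We use diagonal segments because $D_N$ satisfies an exact differential equation. In Appendix~\ref{app:diag} we derive the following bound from it.

\begin{lemma}\label{lem:diag}
There is a constant $\kappa_0\in(0,1/2)$ such that, for $\beta\in I\setminus\{\beta_c\}$, if $Nt\le\kappa_0$ or $N=1$, then
\[
D_N'(\beta)\gtrsim N^{3/4}\log\Bigl(2+\frac1{Nt}\Bigr).
\]
\end{lemma}

\begin{proposition}\label{prop:signal}
The function $\mu_r$ is nondecreasing. Let $\beta<b$ be points of $I$ within distance $\bar t$ of $\beta_c$, and suppose that $r\bar t\le\kappa_0$ or $r=2$. Then
\[
\mu_r(b)-\mu_r(\beta)\ge c\,r\,(b-\beta)\log\Bigl(2+\frac1{r\bar t}\Bigr)-\frac{Cr}L .
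\]
\end{proposition}

\begin{proof}
Monotonicity is Lemma~\ref{lem:convex}. We have $rt\le2$ throughout $[\beta,b]$, so Lemma~\ref{lem:clamp} gives
\[
\mu_r(b)-\mu_r(\beta)\ge r^{-7/4}\sum_{N=1}^{r-1}(r-N)\bigl(\E_b[\sigma_0\sigma_{(N,N)}]-\E_\beta[\sigma_0\sigma_{(N,N)}]\bigr).
\]
The correlation on the torus and $D_N$ both lie between their free and plus values on $\Lambda_{\lfloor L/3\rfloor}$. By Lemma~\ref{lem:influence} they differ by $O(N^{3/4}/L)$. Now integrate Lemma~\ref{lem:diag} over $[\beta,b]$ and use $\sum_{N<r}(r-N)N^{3/4}\asymp r^{11/4}$.
\end{proof}

\section{Lower Bounds on the Local Estimation Rate}\label{sec:lower}

\subsection{Functions of Low Sensitivity}

\begin{lemma}\label{lem:transport}
Let $f$ have sensitivity at most $1$. Then $|\Cov(f,H)|\lesssim n\xi^{7/8}$. If $\ell$ is a power of two with $4\le\ell\le L/3$, then also $|\Cov(f,H-H^{(\ell)})|\lesssim n\ell^{7/8}$.
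\end{lemma}

\begin{proof}
It suffices to treat one edge, so let $\eta=\eta_e$ be centred at $0$. Let $J$ be the largest integer with $2^J\le L/3$. Put $B_1=\Lambda_2$ and $B_k=\partial\Lambda_{2^k}$ for $2\le k\le J$. Let $\mathcal G_k$ be generated by the spins on $B_k\cup\dots\cup B_J$, with $\mathcal G_{J+1}$ trivial. Set
\[
f_k=\E[f\mid\mathcal G_k],\qquad g_k=\E[\eta\mid\mathcal G_k]-\E\eta .
\]
Then $g_1=\eta-\E\eta$ and $g_{J+1}=0$. By the Markov property, $g_k=\eta^{(2^k)}$ for $2\le k\le J$. The tower rule gives, for $j\le J+1$,
\begin{equation}\label{eq:mart}
\Cov(f,g_1-g_j)=\sum_{k<j}\E[(f_k-f_{k+1})g_k].
\end{equation}

We first bound $f_k-f_{k+1}$. Fix the spins on $B_{k+1}\cup\dots\cup B_J$, and compare an arbitrary assignment on $B_k$ with the all-plus assignment. The two conditional laws of $\sigma$ are stochastically ordered. In a monotone coupling, their expected Hamming distance is half the sum over $x$ of the difference between the conditional means of $\sigma_x$.

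For $k<J$, this difference vanishes outside $\Lambda_{2^{k+1}}$. If $x$ is at distance $d$ from the conditioned sites, both means are at most $a(\min\{d,2^J\})$ in absolute value. Only distances $d=O(2^k)$ occur, with $O(2^k)$ sites at each distance. Since $f$ has sensitivity at most $1$, and $f_{k+1}$ is an average of $f_k$ over assignments on $B_k$, Fact~\ref{fact:nc}(a) gives
\[
\|f_k-f_{k+1}\|_\infty\lesssim4^k\bigl(2^{-k/8}+t^{1/8}\bigr).
\]

By Lemma~\ref{lem:probe}(a), $\E|g_k|\lesssim2^{-k}e^{-ct2^k}$; this is trivial for $k=1$. So the $k$th term of \eqref{eq:mart} is at most $C2^{7k/8}e^{-ct2^k}$ in absolute value, after decreasing $c$. These terms sum to $O(\ell^{7/8})$ when $2^j=\ell$, and to $O(\xi^{7/8})$ when $j=J+1$.
\end{proof}

Integrating the first bound and using $\xi\le1/t$, we find that every $f$ of sensitivity at most $1$ satisfies
\begin{equation}\label{eq:holder}
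|\E_bf-\E_\beta f|\lesssim n\,|b-\beta|^{1/8}\qquad(b,\beta\in I).
\end{equation}

\subsection{The Power of Private Tests}

Let $T(\sigma)\in[0,1]$ be the acceptance probability of an $(\eps,\delta)$-DP test with $\delta\le\eps$. Its sensitivity is at most $e^\eps-1+\delta\le3\eps$.

\begin{proposition}\label{prop:speed}
For every such test, $\bigl|\frac d{d\beta}\E_\beta T\bigr|\lesssim\sqrt{n\log(1+(\xi/s)^{7/4})}$.
\end{proposition}

\begin{proof}
The derivative is $\Cov(T,H)$. If $s\le32$, bound it by $\sqrt{\Var H}$ and use Corollary~\ref{cor:var}. Otherwise $n\eps s^{7/8}=\sqrt n$. If in addition $s>\xi/3$, Lemma~\ref{lem:transport} gives the bound $Cn\eps\xi^{7/8}=C\sqrt n\,(\xi/s)^{7/8}$, which has the required order.

In the remaining case $32<s\le\xi/3$, let $\ell$ be the power of two in $(s/2,s]$. Lemma~\ref{lem:transport} and Corollary~\ref{cor:var} give
\[
|\Cov(T,H)|\le|\Cov(T,H-H^{(\ell)})|+\sqrt{\Var H^{(\ell)}}\lesssim\sqrt n+\sqrt{n\log(2+\xi/s)}.\qedhere
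\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
Let $h=c\rho(\beta)$ with $c$ small, so that $h\le1/10$. Let $b$ be at distance $h$ from $\beta$, away from $\beta_c$ if $t\le1/5$ and towards $\beta_c$ otherwise. Then $b\in I$, and the correlation length is at most $2\xi$ between $\beta$ and $b$.

We claim that every private test has $|\E_bT-\E_\beta T|<1/2$. If $\xi_\eps=\xi$, this follows by integrating Proposition~\ref{prop:speed}. If $\xi_\eps<\xi$, then $\rho\asymp(n\eps)^{-8}$, and it follows from \eqref{eq:holder}.

An estimator with $\R<h/2$ at both points would, when thresholded at their midpoint, violate the claim. Hence $\Eloc\ge h/2$. Without privacy, the same argument applies with the bound $|\Cov(T,H)|\le\sqrt{\Var H}$.
\end{proof}

\subsection{Functions of the Sufficient Statistic}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Write $H=2n-2k$, where $k$ is the number of disagreeing edges. The torus is $4$-regular and $4$-edge-connected, so $k$ is even and $k\ne2$. Flipping the even sublattice preserves the neighbouring relation and sends $k$ to $2n-k$.

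Starting from the all-plus configuration, flipping any $j$ even sites gives $k=4j$. So the values $4j$ and $4j+4$ occur on neighbouring datasets. If $1\le j\le n/2-3$, choose the $j$ sites to include exactly one neighbour of a fixed odd site. Flipping that odd site then gives $k=4j+2$. Together with the symmetry $k\mapsto2n-k$, this links every attainable value to a nearest multiple of $4$.

It follows that a private test $T=\chi(H)$ has $\chi$ Lipschitz with constant $O(\eps)$ on the attainable values. With $H'$ an independent copy of $H$,
\[
|\Cov(T,H)|=\tfrac12\bigl|\E[(\chi(H)-\chi(H'))(H-H')]\bigr|\lesssim\eps\Var H\lesssim n\eps\log(2+\xi).
\]
Now repeat the previous proof with $h=c/(n\eps\log(2+\xi))$.
\end{proof}

\section{Uniform Achievability}\label{sec:upper}

\subsection{Initial Estimator}

We first estimate $\xi_\eps$ by finding the smallest scale at which the data do not look critical, in the spirit of \citet{Lepski}. Small scales tolerate more noise, so the privacy budget can be divided geometrically. The constants $\kappa$ and $c_1$ are fixed in the proof below.

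Let $R$ be the largest power of two that is at most $\kappa\min\{L,(n\eps)^8\}$. If $R<2$, then $L$ or $n\eps$ is bounded. In that case $\rho\gtrsim1$, and a constant estimator proves Theorem~\ref{thm:upper}. So assume $R\ge2$.

\begin{algorithm}[h]
\caption{Initial estimate of the correlation length}\label{alg:init}
\begin{algorithmic}[1]
\For{$r=2,4,\dots,R$}
\State $Y_r=F_r(\sigma)+\Lap(\Gamma_r/\eps_r)$, where $\eps_r=\frac\eps2(1-2^{-1/16})(r/R)^{1/16}$
\EndFor
\State \Return the smallest $r$ with $|Y_r-\mu_r(\beta_c)|>c_1/2$, or $R$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:init}
For suitable constants $\kappa$ and $c_1$, Algorithm~\ref{alg:init} is $(\eps/2)$-DP, and for every $\beta\in I$ its output $\hat\xi$ satisfies $c\,\xi_\eps\le\hat\xi\le2\xi_\eps$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Privacy follows from $\sum_r\eps_r\le\eps/2$.

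Apply Proposition~\ref{prop:signal} between $\beta_c$ and $\beta_c\pm\kappa_0/r$, and use monotonicity. This gives a constant $c_1>0$ such that, for all small enough $\kappa$ and all $r\le R$,
\[
rt\ge\kappa_0\quad\Longrightarrow\quad|\mu_r(\beta)-\mu_r(\beta_c)|\ge c_1 .
\]
By \eqref{eq:holder}, the same difference is at most $C(rt)^{1/8}$. So there is a constant $\kappa_1\in(0,\kappa_0)$ such that it is at most $c_1/4$ when $rt\le\kappa_1$.

By Corollary~\ref{cor:var}, summing over the powers of two $r\le R$ with $rt\le2$,
\[
\sum_r\E|Y_r-\mu_r(\beta)|\lesssim\sum_r\Bigl(\frac rL\sqrt{\log(2+L/r)}+\frac{(rR)^{1/16}}{n\eps}\Bigr)\lesssim\kappa^{1/8}.
\]
Choose $\kappa$ so small that, with probability at least $0.9$, all these errors are below $c_1/4$. On this event no $r$ with $rt\le\kappa_1$ exceeds the threshold, so $\hat\xi\ge\min\{R,\kappa_1/t\}\gtrsim\xi_\eps$.

If some scale $r\le R$ has $rt\ge\kappa_0$, the smallest one has $rt\le2$ and exceeds the threshold. Otherwise $Rt<\kappa_0$. In both cases $\hat\xi\le\min\{R,2/t\}\le2\xi_\eps$.
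\end{proof}

\subsection{The Instance-Optimal Estimator}

\begin{algorithm}[h]
\caption{Estimating the inverse temperature}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:init} to obtain $\hat\xi$
\State Let $r$ be the largest power of two that is at most $\max\{2,\min\{s,\kappa_0\hat\xi/4\}\}$
\State $Y=F_r(\sigma)+\Lap(2\Gamma_r/\eps)$
\State \Return a minimizer $\hat\beta$ of $|\mu_r(b)-Y|$ over $b\in I$ with $|b-\beta_c|\le2/\hat\xi$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Algorithm~\ref{alg:main} is $\eps$-DP by composition. Work on the event of Lemma~\ref{lem:init}. There $\beta$ is feasible in the last step, and so $|\hat\beta-\beta|\le4/\hat\xi\lesssim1/\xi_\eps$.

Let $h=K\rho$ for a large constant $K$. If $h>1/\xi_\eps$ we are done, and for large $K$ this covers the case $\xi_\eps<\xi$. So assume that $\xi_\eps=\xi$ and $h\le1/\xi$.

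The chosen scale satisfies $r\asymp\min\{s,\xi\}$, and either $r=2$ or $r\le\kappa_0\xi/2$. Only $O(1)$ powers of two meet these conditions, so a union bound handles the dependence of $r$ on the data. Put $\lambda=\log(2+\xi/r)$. By Corollary~\ref{cor:var} and Chebyshev's inequality, outside a further event of probability $0.1$,
\[
|Y-\mu_r(\beta)|\lesssim r\Bigl(\frac{\sqrt\lambda}L+\frac{r^{-7/8}}{n\eps}\Bigr)\lesssim r\lambda\rho .
\]
The second inequality comes from \eqref{eq:regimes}. If $s\le\xi$, then $r^{-7/8}/(n\eps)\lesssim1/L$ and $\rho\asymp1/(L\sqrt\lambda)$. If $s>\xi$, then $\lambda\asymp1$ and $\rho\asymp r^{-7/8}/(n\eps)\gtrsim1/L$. In both cases we also have $1/L\lesssim\lambda\rho$.

Since $\beta$ is feasible, $|\mu_r(\hat\beta)-\mu_r(\beta)|\le2|Y-\mu_r(\beta)|\lesssim r\lambda\rho$. Suppose that $|\hat\beta-\beta|\ge h$, and let $b$ be the point between them at distance $h$ from $\beta$. Proposition~\ref{prop:signal} applies with $\bar t=2/\xi$ and gives
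\[
|\mu_r(\hat\beta)-\mu_r(\beta)|\ge|\mu_r(b)-\mu_r(\beta)|\ge c\,rh\lambda-Cr/L\ge(cK-C)\,r\lambda\rho .
\]
For large $K$ this is a contradiction. So $|\hat\beta-\beta|\lesssim\rho$ with probability at least $0.8$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rate}]
Let $b\in I$ and $h=|b-\beta|$. The quantity $1/\xi_\eps$ is a $1$-Lipschitz function of the parameter, and $\log(1+x/k)\ge\log(1+x)/k$ for $k\ge1$. Therefore
\[
\rho(b)\le\rho(\beta)(1+h\xi_\eps)^{7/8}\le\rho(\beta)\bigl(1+Ch/\rho(\beta)\bigr)^{7/8}.
\]
If $h/\rho(\beta)$ exceeds a large constant, the estimator of Theorem~\ref{thm:upper} thus has $\R<h/2$ at both $\beta$ and $b$. Rounding it to the nearer of the two gives $\R=0$ at both. Otherwise, the constant estimator $\beta$ has error at most $h\lesssim\rho(\beta)$. Taking $\eps=1$ gives the upper bound for the class of all estimators.
\end{proof}

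\appendix

\section{Proofs about Boundary Influence}\label{app:mix}

\subsection{Proof of Lemma~\ref{lem:influence}}

We have $\Delta_y(\ell)=\phi^1_\ell(0\leftrightarrow y)-\phi^0_\ell(0\leftrightarrow y)$, where the first term allows connections through the wired boundary. This quantity is nonincreasing in $\ell$. By \eqref{eq:twobox} and Fact~\ref{fact:nc}(a) it is $O(N^{-1/4})$, which proves the lemma for $\ell\le16N$.

\mypar{The case $16N<\ell\le\mathcal L$.}
Let $R_k=2^{k+2}N$, and let $J\ge0$ be the largest integer with $R_J\le\ell/4$. Let $B_k$ be the event that $k$ is the first index for which $0$ and $y$ are connected inside $\Lambda_{R_k}$. Let $U_k$ be the event that $0$ and $y$ are both joined to $\partial\Lambda_{R_k}$, but not to each other inside $\Lambda_{R_k}$.

On $U_k$, two distinct clusters cross $\Lambda_{R_k}\setminus\Lambda_{2N}$, and both $0$ and $y$ are connected to distance $\lfloor N/3\rfloor$. By Fact~\ref{fact:nc}(e) and the edge version of \eqref{eq:twobox},
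\[
\phi(U_k)\lesssim N^{-1/4}2^{-(1+c)k}.
\]
The same bound holds for $\phi(B_k)$, since $\phi(B_0)\lesssim N^{-1/4}$ and $B_k\subset U_{k-1}$ for $k\ge1$.

The event $\{0\leftrightarrow y\}$ contains the disjoint union of $B_0,\dots,B_J$, and the rest of it lies in $U_J$. By Fact~\ref{fact:nc}(d),
\[
\Delta_y(\ell)\le\sum_{k\le J}\bigl|\phi^1_\ell(B_k)-\phi^0_\ell(B_k)\bigr|+\phi^1_\ell(U_J)
\lesssim\sum_{k\le J}\frac{2^kN}\ell\,N^{-1/4}2^{-(1+c)k}\lesssim\frac{N^{3/4}}\ell .
\]

\mypar{Larger $\ell$.}
Let $\ell_0=\lceil4/t\rceil\ge2N$. Since $\ell_0\asymp\mathcal L$, monotonicity proves the lemma for $\ell\le4\ell_0$. For $\ell>4\ell_0$, it suffices to show that $\Delta_y(\ell)\lesssim e^{-ct\ell}\Delta_y(\ell_0)$. Consider the circuit in Fact~\ref{fact:nc}(c) with $r=\lfloor\ell/4\rfloor$. Its existence is determined by the edges outside $\Lambda_{\ell_0}$.

Suppose $\beta<\beta_c$, and work under $\phi^1_\ell$. Given the outermost dual circuit, the measure inside it is free, so the probability of $0\leftrightarrow y$ is at most $\phi^0_\ell(0\leftrightarrow y)$. Given that there is no circuit, it is at most
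\[
\phi^1_{\ell_0}(0\leftrightarrow y)\le\phi^0_\ell(0\leftrightarrow y)+\Delta_y(\ell_0).
\]
Averaging gives the claim.

Suppose $\beta>\beta_c$, and work under $\phi^0_\ell$. Given the outermost open circuit, the probability is at least $\phi^1_\ell(0\leftrightarrow y)$. Given that there is none, it is at least $\phi^0_{\ell_0}(0\leftrightarrow y)\ge\phi^1_\ell(0\leftrightarrow y)-\Delta_y(\ell_0)$. Again, averaging gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

We need to compare arbitrary spin boundary conditions. The following is a standard type of consequence of crossing estimates.

\begin{lemma}\label{lem:ratio}
If $kt\le9$ and $u\ge0$ depends only on the spins in $\Lambda_k$, then $\av u^\zeta_{8k}\lesssim\av u^{\zeta'}_{8k}$ for all $\zeta,\zeta'$.
\end{lemma}

\begin{proof}
Let $Z(\alpha,\zeta)$ be the partition function of the annulus between $\partial\Lambda_k$ and $\partial\Lambda_{8k}$, with spins $\alpha$ on the inner boundary and $\zeta$ on the outer one. The weight of a configuration on $\Lambda_k$ depends on $\zeta$ only through this factor. So it suffices to show that $Z(\alpha,\zeta)$ is, up to constants, a function of $\alpha$ times a function of $\zeta$.

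Let $\nu$ be the random-cluster measure on the annulus with all boundary sites wired together. Then $Z(\alpha,\zeta)=Z(+,+)\,\nu(G)$, where $G$ is the event that no open path joins boundary sites with opposite spins.

Cut the annulus at radii $2k$ and $4k$ into three annuli $W_1,W_2,W_3$, from the inside out. Let $O_i$ be the event that no open path crosses $W_i$. By Fact~\ref{fact:nc}(b), $\nu(O_i)\ge c$. Let $G_\alpha$ be the event that no open path within $W_1$ joins opposite spins of $\alpha$. Define $G_\zeta$ in the same way within $W_3$. All these events are decreasing, and
\[
G_\alpha\cap G_\zeta\cap O_1\cap O_3\ \subset\ G\ \subset\ G_\alpha\cap G_\zeta .
\]
By FKG, $\nu(G)\gtrsim\nu(G_\alpha)\nu(G_\zeta)$.

For the reverse bound, let $\nu_0$ be the measure on $W_1\cup W_2$ that is wired on the inside and free on the outside. Monotonicity in boundary conditions gives $\nu(G_\alpha\mid G_\zeta)\le\nu_0(G_\alpha)$. Conditioning on the outermost dual circuit in $W_2$ gives $\nu(G_\alpha)\ge\nu(O_2)\,\nu_0(G_\alpha)$. Hence $\nu(G)\lesssim\nu(G_\alpha)\nu(G_\zeta)$.
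\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Centre $g$ at $0$. Every probe is an even convex function of some $M_S$, since $\sigma_0\sigma_y=\frac12(\sigma_0+\sigma_y)^2-1$. We first claim that
\begin{equation}\label{eq:gap}
\av g^+_\ell-\av g^0_\ell\lesssim(r/\ell)\,e^{-ct\ell}\qquad(\ell\ge4r).
\end{equation}
For the first kind of probe, this is Lemma~\ref{lem:influence}. For the second kind, $m^2-\psi_\tau(m)$ is even and convex. So by Lemma~\ref{lem:convex}, the gap for $\psi_{\tau_r}(M_{0,r})$ is at most the gap for $M_{0,r}^2$. For distinct $x,y$ in the segment, $\Lambda_{\lfloor\ell/2\rfloor}(x)\subset\Lambda_\ell$, so the gap for $\sigma_x\sigma_y$ is at most $\Delta_{y-x}(\lfloor\ell/2\rfloor)\lesssim r^{3/4}\ell^{-1}e^{-ct\ell}$. Summing over pairs and dividing by $r^{7/4}$ proves \eqref{eq:gap}.

(a) By Lemma~\ref{lem:convex}, $g^{(\ell)}\le\av g^+_\ell-\av g^0_\ell$ pointwise. Since $g^{(\ell)}$ has mean zero, $\E|g^{(\ell)}|$ is at most twice this bound.

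(b) Let $k=\min\{\lfloor\ell/8\rfloor,\lceil8/t\rceil\}$, so that $k\ge4r$ and $kt\le9$. Put
\[
u=\av g^+_k-\E[g\mid\text{spins on }\partial\Lambda_k].
\]
Then $u\ge0$ by Lemma~\ref{lem:convex}, and $\E u\lesssim r/k$ by \eqref{eq:gap}. We have $g^{(\ell)}=\E u-\E[u\mid\text{spins on }\partial\Lambda_\ell]$. Both terms are averages of the numbers $\av u^\zeta_{8k}$. So Lemma~\ref{lem:ratio} gives $|g^{(\ell)}|\lesssim\E u\lesssim r/\ell+rt$.

(c) Let $\ell=\lfloor d/3\rfloor\ge32r$. The two boxes of radius $\ell$ are disjoint, so the Markov property gives $\Cov(g,\tilde g)=\E[g^{(\ell)}\tilde g^{(\ell)}]$. By (a) and (b), this is at most $Cr\tilde r\,d^{-2}(1+td)e^{-ctd}$ in absolute value. Decreasing $c$ absorbs the factor $1+td$.
\end{proof}

\section{Proof of Lemma~\ref{lem:diag}}\label{app:diag}

Let $z=\sinh^4(2\beta)$ for $\beta<\beta_c$, and $z=\sinh^{-4}(2\beta)$ for $\beta>\beta_c$. Put $u=1-z\in(0,1)$. On each side of $\beta_c$ in $I$, we have $u\asymp t$ and $|du/d\beta|\asymp1$. We use two classical facts.

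First, $D_N$ is an $N\times N$ Toeplitz determinant \citep{MW}. Each entry is a constant times a power of $\sqrt z$ times a function ${}_2F_1(a,b;a+b+1;z)$. Near $z=1$, such a function has the form $f_1(u)+f_2(u)\,u\log u$ with $f_1,f_2$ analytic. So on each side of $\beta_c$, for small $u$,
\begin{equation}\label{eq:local}
D_N=\Phi_N(u,u\log u),\qquad\Phi_N\text{ analytic near }(0,0),\quad\Phi_N(0,0)>0 .
\end{equation}
For $N=1$, the determinant is $\frac12\sqrt z\,{}_2F_1(\frac12,\frac12;2;z)$ below $\beta_c$, and ${}_2F_1(-\frac12,\frac12;1;z)$ above it.

The second fact is a Painlev\'e VI equation, which we state in the normalization of \citet{BHMMOZ}.

\begin{fact}[\citealp{JM}]\label{fact:jm}
Let $\Sigma=z(z-1)\frac d{dz}\log D_N-\frac14$ for $\beta<\beta_c$, and $\Sigma=z(z-1)\frac d{dz}\log D_N-\frac z4$ for $\beta>\beta_c$. In both cases,
\[
\bigl(z(z-1)\Sigma_{zz}\bigr)^2=N^2\bigl((z-1)\Sigma_z-\Sigma\bigr)^2-4\Sigma_z\bigl((z-1)\Sigma_z-\Sigma-\tfrac14\bigr)\bigl(z\Sigma_z-\Sigma\bigr).
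\]
\end{fact}

We first bound $D_N'$ from above. This makes the last term of the equation negligible, and the remaining terms then force a matching lower bound.

\begin{lemma}\label{lem:apriori}
If $0<Nt\le1$, then $D_N'(\beta)\lesssim N^{3/4}\log(2+1/(Nt))$.
\end{lemma}

\begin{proof}
Let $y=(N,N)$. By Lemma~\ref{lem:influence}, the correlation on the torus tends to $D_N$ as $L\to\infty$. So it suffices to bound $\sum_e|\Cov(\sigma_0\sigma_y,\eta_e)|$ uniformly in large $L$. Let $x$ be the centre of $\eta_e$. By Lemma~\ref{lem:probe}(c), the edges with $|x|\ge100N$ contribute at most
\[
CN^{3/4}\sum_{d\ge N}d^{-1}e^{-ctd}\lesssim N^{3/4}\log(2+1/(Nt)).
\]

For the other edges, let $d=\min\{|x|,|x-y|\}<100N$. Suppose $d\ge12$, and put $\ell=\lfloor d/3\rfloor$. The covariance equals $\E[\sigma_0\sigma_y\eta_e^{(\ell)}]$. Take boxes around $0$ and $y$ of radii $\lfloor\min\{|x|,N\}/3\rfloor$ and $\lfloor\min\{|x-y|,N\}/3\rfloor$. They are disjoint from each other and from $\Lambda_\ell(x)$, and one of $|x|,|x-y|$ is at least $N/2$. By \eqref{eq:twobox} and Lemma~\ref{lem:probe}(a), the covariance is $O(N^{-1/8}d^{-9/8})$.

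If $d<12$, conditioning on the outside of a box around the farther of $0$ and $y$ gives the bound $O(N^{-1/8})$. There are $O(1+d)$ edges for each $d$, so these edges contribute $O(N^{3/4})$ in total.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Fix a side of $\beta_c$. Let $w=\Sigma+\frac14$, regarded as a function of $u$, and let $q=uw'-w$. Primes on $w$, $q$ and $v$ denote $d/du$. Then $q'=uw''$ and $(w/u)'=q/u^2$. Fact~\ref{fact:jm} becomes
\begin{equation}\label{eq:ode}
(1-u)^2(q')^2=N^2\bigl(q+\tfrac14\bigr)^2-4qw'\bigl(w'-q-\tfrac14\bigr).
\end{equation}

Let $\theta=|\frac d{du}\log D_N|$. Since $D_N$ is nondecreasing in $\beta$,
\[
\frac wu=-(1-u)\theta\quad(\beta<\beta_c),\qquad\qquad\frac wu=(1-u)\theta+\frac14\quad(\beta>\beta_c).
\]
In particular, $w$ does not change sign. Put $v=|w|/u$, and let $u_0=\kappa_2/N$ for a small constant $\kappa_2$. By Lemma~\ref{lem:apriori} and Fact~\ref{fact:nc}(a),
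\begin{equation}\label{eq:vupper}
v\lesssim N\log(2+1/(Nu))\qquad(0<u\le u_0).
\end{equation}

We claim that $N/8<|q'|<N/2$ on $(0,u_0]$. For fixed $N$ and $u\to0$, \eqref{eq:local} gives $w'=O(|\log u|)$ and $q=O(u|\log u|)$. So $q\to0$, and $|q'|\to N/4$ by \eqref{eq:ode}. The claim therefore holds near $0$.

Suppose it first fails at some $u\le u_0$. Then $|q(u)|\le Nu/2$. By \eqref{eq:vupper}, $|w'(u)|\le v+N/2\lesssim N\log(2+1/(Nu))$. Substituting into \eqref{eq:ode},
\[
\Bigl(\frac{q'(u)}N\Bigr)^2=\frac1{16}+O\Bigl(Nu\log^2\Bigl(2+\frac1{Nu}\Bigr)\Bigr),
\]
with an absolute implied constant. For small $\kappa_2$, this lies strictly between $1/64$ and $1/4$, a contradiction. The claim follows.

Thus $q$ has constant sign on $(0,u_0]$, and $|q|\ge Nu/8$ there. So $v'$ has constant sign and $|v'|\ge N/(8u)$. The sign cannot be positive, because then $v$ would tend to $-\infty$ as $u\to0$. Integrating from $u$ to $u_0$ and using $v(u_0)\ge0$,
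\[
\theta\ge v-\frac14\ge\frac N8\log\frac{\kappa_2}{Nu}-\frac14 .
\]
If $Nt\le\kappa_0$ with $\kappa_0$ small enough, this gives $\theta\gtrsim N\log(2+1/(Nt))$. Since $D_N'(\beta)\asymp\theta D_N$ and $D_N\gtrsim N^{-1/4}$, the lemma follows in this case.

It remains to treat $N=1$ and $t\ge\kappa_0$. In each series for $D_1$, the nonconstant coefficients all have the same sign. So $D_1'(\beta)$ is continuous and positive on the compact set $\{\beta\in I:t\ge\kappa_0\}$, and is therefore bounded below there.
\end{proof}

\end{document}
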